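# Exact local reformulations of non-sparse equality constraints within a constant factor of the generic optimum

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider convex optimization over a connected network of $n$ agents coupled by $m<n$ independent linear equations. Cherukuri and Cortés showed that such constraints can be made local with $m$ auxiliary variables per agent. We give reformulations whose size is optimal up to an absolute constant on every graph. The benchmark is the least size at which convex local reformulations exist for a set of constraint matrices of nonzero measure. We prove that twice this size suffices for every matrix of full row rank, both agent by agent and link by link. A randomized polynomial-time procedure, run centrally, comes within a factor four of the least number of variables per link. For $m\le n/2$, that number has order $\sqrt m$ on bounded-degree expanders and on cubic grids of fixed dimension at least two. We also bound from below the optimizer error of much smaller affine formulations, for Gaussian matrices, squared-distance costs, and no box constraints. Our results concern size and do not address convergence rates.**

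## I. Introduction

Primal-dual and splitting methods lead to distributed algorithms when each constraint can be checked within one neighborhood of the network. A dense system $Ax=b$ must first be rewritten with auxiliary variables, and their number determines how much the agents store and exchange in each iteration. Cherukuri and Cortés [1, Proposition 4.2] gave an exact reformulation with one constraint-mismatch variable per equation at every agent. When the number of equations is comparable to the number of agents, they proposed to sparsify $A$ and accept an error in the optimizer. Here we ask how many variables an exact reformulation needs on a given graph.

*Literature review*

Distributed methods for dense coupling constraints keep local vectors with one entry per constraint [2], [3], [4]. This cost can be lowered when each constraint involves few agents [5], [6], but such savings disappear for dense matrices. Block splitting [7] shortens the local vectors by arranging processors according to blocks of $A$, with a communication pattern chosen for that purpose.

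The closest theory for a prescribed graph concerns normal realizations of linear codes [8]. Minimal realizations are known on trees. For graphs with cycles, [9] and [10] develop lower bounds based on cuts, and [10] notes the apparent absence of canonical minimal realizations. We know of no earlier construction that is within a constant factor of optimal for generic matrices on all graphs.

Several of our tools are borrowed. The removal of redundant equations and unobservable variables follows [11]. Transfer matrices with generic local coefficients come from network coding [12]. Our factor two is analogous to the bound of Blekherman and Teitler on maximum rank in terms of typical rank [13]. The lower bounds use classical parameter counting and Warren's method of sign patterns [14].

*Statement of contributions*

Our main results strengthen [1, Proposition 4.2] for matrices of full row rank on any connected graph. Suppose that some allocation of variables, to agents or to links, supports exact convex reformulations for a non-null set of matrices. Theorem 4.3 shows that twice that allocation supports exact affine reformulations for all matrices of full row rank. The idea is to encode $A$ in the derivative of a local linear system with respect to its coefficients. Theorem 4.5 gives a randomized polynomial-time construction with a factor four in the number of variables per link. These comparisons are with generic matrices; a special matrix may admit a smaller reformulation.

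We then evaluate the optimum. For $m\le n/2$, Theorem 5.3 shows that its order is $\sqrt m$, with no logarithmic factor, on bounded-degree expanders and on cubic grids of fixed dimension at least two.

Finally, Theorem 6.1 treats approximate affine formulations in the quadratic setting of [1, Proposition 5.2]. For Gaussian matrices with $m\le n/2$ on bounded-degree graphs, a small constant relative error already requires order $\sqrt{m/\log n}$ variables per link.

*Organization*

Section II collects background and Section III defines the problem. Section IV contains the results for arbitrary graphs. Section V gives explicit bounds, Section VI treats approximate formulations, and Section VII concludes.

## II. Preliminaries

### A. Notation

We use Euclidean norms for vectors and the induced norms for matrices. The vector $(u;v)$ stacks $u$ above $v$. For an index set $T$, we write $x_T$ for a subvector and $A_T$ for a column submatrix. A set is *null* if it has Lebesgue measure zero.

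### B. Graph theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $n$ vertices and maximum degree $\Delta$. The number of edges with exactly one end in $S\subseteq\mathcal V$ is $d(S)$. Besides Hall's theorem and the integral max-flow min-cut theorem, we use two facts.

(G1) Every $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees (Nash-Williams and Tutte, see [15]).

(G2) In the cubic grid $\{1,\dots,L\}^D$, every set with $|S|\le L^D/2$ satisfies $d(S)\ge |S|^{1-1/D}$ [16].

### C. Generic parameters

(P1) If the derivative of a smooth map from an open subset of $\mathbb R^p$ to $\mathbb R^q$ is nowhere surjective, then the image is null [17].

(P2) A nonzero polynomial of degree at most $D$ vanishes at a uniformly random point of $\{1,\dots,M\}^p$ with probability at most $D/M$ [18].

(P3) Any $s$ real polynomials of degree at most $D\ge1$ in $p$ variables have at most $(c_2sD)^p$ sign patterns in $\{-,0,+\}^s$, where $c_2$ is an absolute constant [14], [19].

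## III. Problem statement

Agent $i$ has a scalar variable $x_i$ and a convex cost $f_i$. As in [1], the network must solve

$$
\begin{aligned}
\text{minimize}\quad &\textstyle\sum_{i=1}^n f_i(x_i), &&\text{(1a)}\\
\text{subject to}\quad &Ax=b, &&\text{(1b)}\\
&\underline x\le x\le\overline x. &&\text{(1c)}
\end{aligned}
$$

We assume that $A\in\mathbb R^{m\times n}$ has full row rank and $1\le m<n$. Let $\mathcal F$ be the feasible set.

*Definition 3.1: (Local formulation):* A local formulation consists of auxiliary variables $y$ and, for each agent, a convex constraint on the variables that the agent sees. We consider two forms.

(i) In *state form* with profile $(\sigma_i)_{i\in\mathcal V}$, agent $i$ has a state $(x_i;y_i)\in\mathbb R^{\sigma_i}$. It sees its own state and those of its neighbors.

(ii) In *link form* with profile $(w_e)_{e\in\mathcal E}$, edge $e$ carries $y_e\in\mathbb R^{w_e}$. Agent $i$ sees $x_i$ and the variables on its edges. The *width* is $\max_e w_e$.

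The formulation is *exact* if its feasible set projects onto $\mathcal F$. It is *affine* if all its constraints other than (1c) are affine equations. •

For every choice of costs, the optimizers of an exact formulation project onto those of (1). The state form is the model of [1], while the link form measures message size. In link form, we do not count variables that occur only in one agent's constraints, since they can be eliminated by projection.

The two forms are comparable. States of dimension at most $\sigma$ give width at most $2\sigma$, by placing copies of both end states on each edge. Width $w$ gives states of dimension at most $1+\Delta w$, by storing each $y_e$ at one end of $e$.

*Definition 3.2: (Attainable profile):* Fix $\mathcal G$, $m$, and a profile. Consider the matrices $A$ for which some instance of (1), having a feasible point in the interior of the box, admits an exact formulation with that profile. The profile is *attainable* if this set of matrices is not null. We denote by $w^*$ the least width of an attainable link profile. •

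Thus almost every matrix requires width at least $w^*$ whenever the equations can be met in the interior of the box. Note that $w^*\ge1$. Indeed, width zero makes $\mathcal F$ a product of intervals, which forces $\ker A$ to be a coordinate subspace.

*Example 3.3: (Constraint-mismatch variables):* The reformulation in [1, Proposition 4.2] has $\sigma_i=m+1$. Its counterpart in link form orients the edges and imposes

$$
A_{\{i\}}x_i+\sum_{e\text{ into }i}y_e-\sum_{e\text{ out of }i}y_e=\frac bn,\qquad i\in\mathcal V,
$$

with $y_e\in\mathbb R^m$. By connectivity, these equations are solvable exactly when $Ax=b$. Hence $w^*\le m$. •

Our objective is to build an exact formulation of width $O(w^*)$ for every instance of (1).

## IV. Exact reformulations on arbitrary graphs

Fix a set $T$ of $m$ agents and put $J=\mathcal V\setminus T$. When $A_T$ is invertible, (1b) reads

$$
x_T+A_T^{-1}A_Jx_J=A_T^{-1}b. \tag{2}
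$$

Given a profile, a *local system* is a system

$$
H(v;y)=Fx_J,\qquad v\in\mathbb R^T,
$$

where $H$ is square and each row is assigned to an agent that sees all the variables in it. For $t\in T$, the variable $v_t$ is seen by the agents that see $x_t$. Define $C$ by $C(v;y)=v$. If $H$ is invertible, the *transfer matrix* of the system is

$$
\Phi(H,F)=CH^{-1}F\in\mathbb R^{m\times(n-m)}.
$$

Its derivative in the direction $(H',F')$ is

$$
D\Phi_{(H,F)}(H',F')=CH^{-1}(F'-H'H^{-1}F). \tag{3}
$$

### A. Reformulation using tangent systems

We first reduce convex formulations to local systems.

*Lemma 4.1: (Reduction to local systems):* If a profile, in either form, is attainable, then for every $T$ the transfer matrices of local systems with that profile form a non-null set.

*Proof:* Let $A$ be one of the matrices in Definition 3.2, with $A_T$ invertible. Let $Z$ be the feasible set of its exact formulation, and choose $z^0$ in the relative interior of $Z$. Let $\pi_i$ be the projection onto the variables seen by $i$, and set

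$$
L_i=\operatorname{span}\pi_i(Z-z^0).
$$

Linear maps carry relative interiors of convex sets onto the relative interiors of their images. So, if $\pi_ih\in L_i$ for all $i$, then $\pi_i(z^0+\varepsilon h)\in\pi_iZ$ for all $i$ and small $\varepsilon>0$. Every local constraint then holds at $z^0+\varepsilon h$. Therefore

$$
\{h:\pi_ih\in L_i\ \text{for all } i\}=\operatorname{span}(Z-z^0).
$$

The $x$-projection of this space is $\ker A$, because $\mathcal F$ meets the interior of the box. We have thus described $\ker A$ by local homogeneous equations with the same profile.

Suppose these equations have a solution $(0;y)$ with $y\ne0$. Choose a nonzero coordinate of $y$ and add the local equation that sets this coordinate to zero. The $x$-projection does not change, since a multiple of $(0;y)$ can be subtracted from any solution. Repeat until no such solution remains, and then discard redundant equations.

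The remaining equations are independent, and each $x_J$ extends to exactly one solution. They therefore have the form $H(x_T;y)=Fx_J$ with $H$ square and invertible. The transfer matrix is $-A_T^{-1}A_J$.

Finally, the matrices with singular $A_T$ form a null set. For fixed invertible $A_T$, the map $A_J\mapsto-A_T^{-1}A_J$ is a linear isomorphism. If the transfer matrices formed a null set, Fubini's theorem would contradict attainability. ■

The next result shows that a derivative of $\Phi$ can itself be expressed by local constraints.

*Proposition 4.2: (Tangent reformulation):* Let $(H,F)$ and $(H',F')$ be local systems with the same profile and the same assignment of rows. Assume that $H$ and $A_T$ are invertible and

$$
D\Phi_{(H,F)}(H',F')=A_T^{-1}A_J. \tag{4}
$$

Then (1c) together with

$$
\begin{aligned}
H(v;y)&=Fx_J, &&\text{(5a)}\\
H(A_T^{-1}b-x_T;\,y')+H'(v;y)&=F'x_J &&\text{(5b)}
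\end{aligned}
$$

is an exact affine formulation with at most twice that profile.

*Proof:* Equation (5a) determines $(v;y)=H^{-1}Fx_J$. Then (5b) has a solution $y'$ if and only if

$$
A_T^{-1}b-x_T=CH^{-1}(F'-H'H^{-1}F)x_J.
$$

By (3) and (4), this is (2).

Place $y'$ alongside $y$, so that each row of (5) is local. In link form, $v_t$ occurs only at agent $t$, and edge $e$ carries $2w_e$ variables. In state form, agent $i$ holds $x_i$, $y_i$, $y_i'$, and possibly $v_i$. This gives at most $2\sigma_i$ variables. ■

*Theorem 4.3: (Doubling an attainable profile suffices for all matrices):* Let $\mathcal G$ be connected and $1\le m<n$. If a profile is attainable, in state form or in link form, then every instance of (1) with $A$ of full row rank has an exact affine formulation with twice that profile.

*Proof:* Choose $T$ with $A_T$ invertible. There are finitely many assignments of rows to agents, and for each one the local systems form a vector space. By Lemma 4.1, $\Phi$ has a non-null image on at least one of these spaces. By (P1), its derivative on that space is surjective at some $(H,F)$. Hence (4) has a solution in the same space, and Proposition 4.2 applies. ■

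### B. Reformulation using random coefficients

The preceding proof selects one of exponentially many row assignments. In link form, we can avoid this search at the cost of another factor two.

Orient each scalar link variable as an arc, and say that its tail *owns* it. Agent $t\in T$ also owns $v_t$. Index the rows by the coordinates of $(v;y)$ and assign each row to the owner of its coordinate. A local system is *oriented* if $H=I-P$, where

- $P_{aa'}=0$ unless $a'$ is an arc entering the owner of $a$;
- $F_{aj}=0$ unless $j$ owns $a$.

For a link profile $w$, let $\Theta(w,T)$ be the vector space of such pairs $(P,F)$ when each edge $e$ has $w_e$ arcs in *each* direction. These systems have profile $2w$. A pair is *regular* if $I-P$ is invertible and the derivative of $(P,F)\mapsto\Phi(I-P,F)$ on $\Theta(w,T)$ is surjective there.

*Lemma 4.4: (Orientation of local systems):* Every local system in link form with invertible $H$ has the same transfer matrix as an oriented system with the same profile. Consequently, if $w$ is attainable, then $\Theta(w,T)$ contains a regular pair for every $T$.

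*Proof:* Group the rows of $H$ by agent and expand $\det H$ along these groups by Laplace's formula. Some term is nonzero. Hence the columns can be partitioned among the agents so that, for each $i$, the block $H_i$ formed by its rows and columns is square and invertible. Empty blocks are allowed.

An invertible block has no zero column, so each variable is allotted to an agent that sees it. In particular, $v_t$ is allotted to $t$. Orient each link variable away from the agent to which it is allotted, and multiply the rows of agent $i$ by $H_i^{-1}$. These rows now express the variables owned by $i$ in terms of the arcs entering $i$ and, if $i\in J$, of $x_i$. This is an oriented system with the same transfer matrix.

Now add arcs with zero rows and columns in $P$, and zero rows in $F$, until each edge has $w_e$ arcs in each direction. The result lies in $\Theta(w,T)$ and its transfer matrix is unchanged. The last claim follows from Lemma 4.1 and (P1). ■

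This suggests the following procedure, with a failure tolerance $\delta\in(0,1)$. An integer $w$ stands for the constant profile.

1. Choose $T$ with $A_T$ invertible.
2. For $w=1,\dots,m$, put $N=m+2w|\mathcal E|$. Draw the free entries of $(P,F)\in\Theta(w,T)$ independently and uniformly from $\{1,\dots,\lceil3Nmn/\delta\rceil\}$. Stop at the first regular pair.
3. Solve the linear system (4) for $(P',F')\in\Theta(w,T)$, with $H=I-P$ and $H'=-P'$. Return (5) and (1c).

If Step 2 finds no regular pair, or stops with $4w>m$, return Example 3.3 instead.

*Theorem 4.5: (Polynomial-time reformulation within a factor four):* Let $\mathcal G$ be connected and let $A$ have full row rank $m<n$. The procedure always returns an exact affine formulation of (1). With probability at least $1-\delta$, its width is at most

$$
\min\{m,\,4w^*\}.
$$

For rational $(A,b)$, its running time is polynomial in $n$, $\log(1/\delta)$, and the bit length of $(A,b)$.

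*Proof:* Regularity makes (4) solvable. By Proposition 4.2, the formulation (5) is then exact and has width $4w$. Example 3.3 is exact and has width $m$. It remains to bound the probability that the pair drawn at $w=w^*$ is not regular.

By (3) and Cramer's rule, multiplying the Jacobian by $\det(I-P)^2$ gives a matrix of polynomials in $(P,F)$ of degree at most $2N$. By Lemma 4.4, one of its minors of order $m(n-m)$ is a nonzero polynomial. The product of this minor and $\det(I-P)$ has degree at most $3Nmn$, and every pair at which it does not vanish is regular. The probability bound follows from (P2).

Finally, $N\le n+n^3$. All steps are products, inversions, rank computations, and linear solves for rational matrices of polynomial order and bit length. ■

*Remark 4.6: (Information requirements):* The procedure uses the graph and all of $(A,b)$, but not the costs or the bounds. If $A$ has no zero entries, the information model of [1] already gives $(A,b)$ to every agent. For other matrices, our preprocessing may use constraint data that [1] keeps private. The same caveat applies to Section V. •

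## V. Explicit bounds on the width

We begin with a lower bound that holds on every graph.

*Proposition 5.1: (Square-root lower bound):* We have

$$
1+\Delta w^*\ge2\sqrt{m(n-m)/n}.
$$

In particular, $w^*\ge\sqrt{m/2}/\Delta$ when $m\le n/2$.

*Proof:* By Lemmas 4.1 and 4.4, for some fixed orientation of a profile of width $w^*$, the transfer matrices of oriented systems form a non-null set. By (P1), these systems have at least $m(n-m)$ free coefficients.

The coefficients of agent $i$ form a $p_i\times q_i$ matrix, where $p_i$ counts the variables it owns and $q_i$ counts the other variables it sees. Since $p_i+q_i\le1+\Delta w^*$,

$$
m(n-m)\le\sum_ip_iq_i\le n(1+\Delta w^*)^2/4.
$$

The second claim follows because $1+\Delta w^*\le2\Delta w^*$. ■

For the upper bounds, we copy each $x_j$ over a small connected subgraph and collect the mismatch with a generic linear network code, as in [12].

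*Proposition 5.2: (Reformulation using coded mismatch variables):* Let $T$ be any set of $m$ agents. For each $j\in\mathcal V$, let $R_j$ be a connected subgraph containing $j$. Suppose that each edge lies in at most $\ell$ of these subgraphs, and that an integer $r$ satisfies

$$
r\,d(S)\ge\min\{m,\,n-|S|\} \tag{6}
$$

for every $S$ containing the vertices of some $R_j$. Then (1) has an exact affine formulation of width at most $\ell+2r$.

*Proof:* Place $r$ arcs in each direction on every edge, and let $P$ have the pattern of an oriented system.

Fix $j$. Give each arc capacity one, and join each agent of $T$ to an extra sink by an arc of capacity one. A cut whose source side $S$ contains $R_j$ has capacity $r\,d(S)+|T\cap S|$, which is at least $m$ by (6). Hence there are $m$ arc-disjoint paths from $R_j$, one ending at each $t\in T$. Paths without arcs are allowed.

Append the coordinate $v_t$ to the path ending at $t$. Set $P_{aa'}=1$ when $a$ immediately follows $a'$ on one of these paths, and set all other entries to zero. This $P$ is nilpotent. The columns of $C(I-P)^{-1}$ indexed by the first coordinates of the paths form the identity matrix. These coordinates are owned by agents of $R_j$.

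The corresponding minor of $C\operatorname{adj}(I-P)$ is therefore a nonzero polynomial in $P$. Choose one $P$ at which $\det(I-P)$ and these $n$ minors, one for each $j$, are all nonzero. Solving column by column gives a matrix $B$ such that

$$
C(I-P)^{-1}B=A,
$$

with $B_{aj}=0$ unless the owner of $a$ lies in $R_j$.

Put a copy of $x_j$ on each edge of $R_j$. Each agent requires the copies it sees to agree, and agent $j$ requires them to equal $x_j$. With these copies, every row of $(I-P)(b;y)=Bx$ is local. This system has a solution $y$ exactly when $b=Ax$. Adding (1c) completes the formulation. ■

*Theorem 5.3: (Width on expanding graphs and grids):*

(i) Let $\eta>0$ and $0<\theta\le1$, and suppose $d(S)\ge\eta\min\{|S|,n-|S|\}^\theta$ for all $S$. Then (1) has an exact affine formulation of width at most $6m^{1/(1+\theta)}/\eta+14$.

(ii) On the grid $\{1,\dots,L\}^D$ with $D\ge2$, problem (1) has an exact affine formulation of width at most $6\lceil\sqrt m\rceil$.

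Consequently, for $m\le n/2$, we have $w^*=\Theta(1+\sqrt m/\Delta)$ when (i) holds with $\theta=1$ and $\eta/\Delta$ is bounded below by a positive constant. For $m\le n/2$ and fixed $D\ge2$, we have $w^*=\Theta(\sqrt m)$ on the grid.

*Proof:* Both parts use the following construction. In a tree with at least $s$ vertices, take a closed walk that traverses each edge twice, and order the vertices cyclically by first visit. The *segment* of $j$ runs along the walk from the first visit of $j$ to the first visit of its $(s-1)$-th successor. It is connected and has at least $s$ vertices. Each step of the walk lies in the segments of $s-1$ cyclically consecutive vertices.

(i) Put $\mu=m^{1/(1+\theta)}$, $s=\lceil\mu\rceil$, $r=\lceil\mu/\eta\rceil$, and $k=\lceil\eta\rceil$. The graph is $k$-edge-connected. Doubling its edges and applying (G1) gives $k$ spanning trees that use each edge at most twice in total.

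Split the vertex order of each tree into consecutive blocks of size $k$, with at most one shorter block. Every agent belongs to $k$ blocks and every block has at most $k$ agents. By Hall's theorem, the agents can be matched to distinct blocks containing them. Let $R_j$ be the segment of $j$ in the tree of its matched block.

Any $s-1$ cyclically consecutive vertices meet at most $(s-1)/k+3$ blocks. Each edge accounts for at most four steps of the walks. Hence

$$
\ell\le4(s-1)/k+12\le4\mu/\eta+12.
$$

Let $S$ contain some $R_j$ and put $t=n-|S|$. If $t\ge s$, then $r\,d(S)\ge\mu s^\theta\ge m$. If $1\le t<s$, then $r\,d(S)\ge\mu\ge t$. The case $t=0$ is trivial. Thus (6) holds, and $\ell+2r\le6\mu/\eta+14$.

(ii) Put $s=\lceil\sqrt m\rceil$ and $r=2s$. Fixing the last coordinate gives a connected layer with $L^{D-1}\ge s$ vertices. Choose a spanning tree in each layer, and let $R_j$ be the segment of $j$ in its layer. Then $\ell\le2s$.

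Let $S$ contain some $R_j$. If $|S|\ge n/2$, applying (G2) to its complement gives

$$
r\,d(S)\ge\sqrt{m(n-|S|)}\ge\min\{m,n-|S|\}.
$$

Otherwise, consider the lines in the last coordinate direction through $s$ vertices of $R_j$. If at least half of them leave $S$, then $d(S)\ge s/2$. If not, then $|S|\ge sL/2$, and (G2) gives $d(S)\ge|S|/L\ge s/2$. In both cases $r\,d(S)\ge s^2\ge m$. Thus (6) holds, and $\ell+2r\le6s$.

The final claims follow from Proposition 5.1 and $w^*\ge1$. ■

On bounded-degree expanders and on grids of fixed dimension at least two, the conversion in Section III therefore lowers the state dimension $m+1$ of [1] to $O(\sqrt m)$. For $m\le n/2$, this order is optimal.

## VI. Limits of approximate formulations

We now drop (1c) and use the cost $\|x-x_0\|^2$, as in [1, Proposition 5.2]. Let $x^*(x_0)$ be its minimizer subject to $Ax=b$. For a feasible affine local formulation, not necessarily exact, let $\tilde x(x_0)$ be the $x$-component of its minimizers.

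*Theorem 6.1: (Lower bound on the distance between optimizers):* There is an absolute constant $c_0$ with the following property. Let $w\ge1$ be an integer with $c_0(w\Delta)^2\le m\le n/2$, and let $A$ have independent standard Gaussian entries. With probability at least $1-2^{-mn/2}$, for every $b$ and every feasible affine formulation of width at most $w$, there is an $x_0$ of any prescribed norm such that

$$
\|x^*(x_0)-\tilde x(x_0)\|\ge\frac1{64}\,n^{-c_0(w\Delta)^2/m}\,\|x_0\|.
$$

*Proof:* Let $c_1\ge1$ be as in Lemma A.1, and put

$$
c_0=4c_1,\qquad a=\frac{2c_1(w\Delta)^2}{m}\le\frac12,\qquad \varepsilon=\frac{n^{-2a}}{64}.
$$

The maps $x^*$ and $\tilde x$ are affine. Their linear parts are orthogonal projectors $\Pi_A$ and $\tilde\Pi$, where $\Pi_A$ projects onto $\ker A$.

From each set in the cover of Lemma A.1, choose an orthogonal projector of rank $n-m$ if the set contains one. These choices do not depend on $A$. If some formulation has $\|\tilde\Pi-\Pi_A\|\le\varepsilon<1$, then $\tilde\Pi$ has rank $n-m$. Some chosen projector $\Pi$ then satisfies $\|\Pi-\Pi_A\|\le2\varepsilon$, so $\|\Pi g\|\le2\varepsilon\|g\|$ for every row $g$ of $A$.

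By Lemma A.2, independence of the rows, and a union bound, this event has probability at most

$$
\Big(\frac n\varepsilon\Big)^{c_1n(w\Delta)^2}(4\varepsilon)^{mn/2}
=\big(4n^a\varepsilon^{1-a}\big)^{mn/2}
\le\big(4n^a\sqrt\varepsilon\big)^{mn/2}
=2^{-mn/2}.
$$

Outside this event, each formulation has a vector $u$ of the prescribed norm with $\|(\Pi_A-\tilde\Pi)u\|\ge\varepsilon\|u\|$. By the triangle inequality, one of $x_0=u$ and $x_0=-u$ satisfies the claim. ■

A sparsified system whose rows are local has a formulation of width two. So, for $4c_0\Delta^2\log_2n\le m\le n/2$, with the stated probability every such feasible system incurs an error of at least $\|x_0\|/128$ for some $x_0\neq0$. This holds however its entries and right-hand side are chosen.

## VII. Conclusions

On every connected graph, linear equality constraints of full row rank admit exact local reformulations within a factor two of any profile attainable for generic matrices. A factor four in width is achievable in randomized polynomial time. For $m\le n/2$, the optimal size has order $\sqrt m$ on bounded-degree expanders and on grids of fixed dimension at least two. We have not bounded the conditioning of these reformulations, so smaller messages need not reduce the total communication of an algorithm. Controlling the conditioning and computing the coefficients from private data remain open.

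## Appendix

We prove the two estimates used in Theorem 6.1.

*Lemma A.1:* Let $w\ge1$, $w\Delta\le\sqrt n$, and $0<\varepsilon\le1$. The projectors $\tilde\Pi$ of all feasible affine formulations of width at most $w$ can be covered by at most $(n/\varepsilon)^{c_1n(w\Delta)^2}$ sets of diameter at most $\varepsilon$, where $c_1\ge1$ is an absolute constant.

*Proof:* Pad each link to width $w$. Each agent sees at most $2w\Delta$ variables, so it needs at most $2w\Delta$ equations. The homogeneous part of any formulation can thus be written as $G(x;y)=0$, where $G=[G_x\ \ G_y]$ has a fixed pattern with at most $4n(w\Delta)^2$ free entries and at most $n^2$ columns. The projector $\tilde\Pi$ has range

$$
K=\{x:G_xx\in\operatorname{range}G_y\}.
$$

For $\tau>0$, let $\Pi_\tau$ be the leading $n\times n$ block of

$$
\tau\big(\operatorname{diag}(\tau I,\tau^2I)+G^\top G\big)^{-1}.
$$

Then $0\preceq\Pi_\tau\preceq I$, and $\Pi_\tau x_0$ is the $x$-component of the minimizer of

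$$
\|x-x_0\|^2+\tau\|y\|^2+\tau^{-1}\|G(x;y)\|^2.
$$

Evaluating at a solution of $G(x;y)=0$ with $x=\tilde\Pi x_0$ bounds the minimum by $\|\tilde\Pi x_0-x_0\|^2+O(\tau)$. Hence the residual $G(x;y)$ at the minimizer tends to zero with $\tau$. Since $\operatorname{range}G_y$ is closed, every limit point of $\Pi_\tau x_0$ lies in $K$, and it is no farther from $x_0$ than $\tilde\Pi x_0$. Therefore $\Pi_\tau\to\tilde\Pi$.

The entries of $\Pi_\tau$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2n^2$ in $(G,\tau)$, with a common positive denominator. Compare each entry with every multiple of $\varepsilon/n$ in $[-1,1]$. These comparisons are signs of at most $3n^3/\varepsilon$ polynomials in at most $5n(w\Delta)^2$ variables. By (P3), there are at most $(n/\varepsilon)^{c_1n(w\Delta)^2}$ outcomes.

Two matrices with the same outcome differ by at most $\varepsilon/n$ in each entry, and hence by at most $\varepsilon$ in norm. The closures of these classes form the required cover. ■

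*Lemma A.2:* Let $\Pi$ be an orthogonal projector on $\mathbb R^n$ of rank $k\ge n/2$, let $g$ be standard Gaussian, and let $0<\varepsilon\le1/2$. Then

$$
\Pr\big(\|\Pi g\|\le2\varepsilon\|g\|\big)\le(4\varepsilon)^{n/2}.
$$

*Proof:* Put $\beta=4\varepsilon^2\le1$. By Markov's inequality, the probability is at most

$$
\mathbb E\exp\Big(\frac{\beta\|g\|^2-\|\Pi g\|^2}{4\beta}\Big)
=\Big(\frac{2\beta}{1+\beta}\Big)^{k/2}2^{(n-k)/2}
\le2^{n/2}\beta^{n/4}=(4\varepsilon)^{n/2}.\qquad■
$$
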